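\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}

\newcommand{\dx}{\partial_x}
\newcommand{\dt}{\partial_t}
\newcommand{\E}{\mathcal{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\out}{_{\mathrm{out}}}
\newcommand{\In}{_{\mathrm{in}}}
\newcommand{\lmax}{\ell_{\max}}
\newcommand{\lb}{\ell_{\partial}}
\DeclareMathOperator{\arcoth}{arcoth}

\title[Exact synchronization rate of a nodal observer]{Exact synchronization rate and minimal number of measurements for a nodal observer for the frictionless wave equation, with estimates for linear friction}
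\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the nodal observer of Giesselmann and Kunkel for the wave equation on a network of pipes that differ only in length. Measurements are taken at all boundary nodes and at finitely many points inside the pipes. For the system without friction we determine the exact exponential rate of synchronization, for every network and every choice of these points. Whenever the rate is positive and finite, it is the zero of a monotone function given by a scalar recursion, and it is attained by a non-oscillating mode. This yields the minimal number of measurements for any prescribed rate. On trees this number is found by one greedy sweep, and on general networks by minimizing over spanning trees. With linear friction, we show that the rate tends to the frictionless one as the friction vanishes. For every positive friction parameter we determine the time needed to halve the error up to absolute constants.
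\end{abstract}

\maketitle

\section{Introduction}
This paper is concerned with the speed at which the state of a wave equation on a network can be recovered from nodal measurements. We use the observer of Giesselmann and Kunkel \cite{GK}, which goes back to \cite{GGK}. It is a copy of the system into which the measured Riemann invariants are fed as boundary data. As there, synchronization means that the difference between the two states tends to zero.

In \cite{GK} all boundary nodes are measured. It is shown that the observer then synchronizes exponentially on trees, uniformly for vanishing friction, and that the same property on a general network requires exactly one further measurement point per independent cycle. The observability constant in the proof grows by a fixed factor at each inner node, so the guaranteed rate is exponentially small in the size of the network. For a large gas network this leaves two questions open: how fast does the observer really synchronize, and how many measurements are needed for a given speed?

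We review related work, beginning with a single interval. In \cite{NRL} the growth of semigroups generated by one-dimensional hyperbolic systems is studied by comparison with the system without off-diagonal source terms. Quadratic Lyapunov functions with exponential weights and a diagonal scaling of the boundary matrix give sufficient conditions for stability in \cite{CBA}. In \cite{BC} the existence of such a function for a $2\times2$ system with source term is characterized by a Riccati equation.

On networks, exact controllability of trees from all but one boundary node is shown in \cite{Schmidt}, see also \cite{DZ}. In \cite{ADJL} a geometric condition is shown to characterize exact controllability and exponential stability for distributed controls and Dirichlet boundary conditions. Exponential stability due to friction is proven for general networks in \cite{EK}. Less is known about the value of the rate. Estimates for star-shaped networks are given in \cite{XX}. In \cite{APR} finite-time stability is obtained for trees with transparent boundary conditions and tuned dampers at all inner nodes, and eigenvalues are computed for trees with one or two inner nodes. In the language of resonances, \cite{CT} shows by a compactness argument that the spectral gap of a tree with transparent boundary is at least $h/L$. Here $L$ is the total length of the inner edges and $h>0$ depends only on the graph. The best constant $h$ is computed there when there is a single edge of finite length, and more information on it is asked for.

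Our main result is the exact synchronization rate $\mu_*$ of the observer without friction, together with an explicit prefactor (Theorem~\ref{thm:main}). The slowest decay is realized by a real eigenvalue, although the reflection and transmission coefficients have opposite signs, and this holds for arbitrary edge lengths. The key step is a sharp weighted inequality for the coupling conditions. As consequences we obtain the constant $h$ of \cite{CT} for all trees without reflecting ends (Remark~\ref{rem:CT}) and the minimal number of measurements for every prescribed rate (Theorem~\ref{thm:count}). The count of \cite{GK} is the limit of this number for small rates. For positive friction we do not obtain the exact rate. We show that it converges to $\mu_*$ for vanishing friction (Theorem~\ref{thm:limit}), and we identify the synchronization time up to factors that depend neither on the network nor on the friction (Theorem~\ref{thm:time}).

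Section~\ref{sec:model} fixes the setting. The system without friction is treated in Section~\ref{sec:nofric} and the system with friction in Section~\ref{sec:fric}. In Section~\ref{sec:count} we count the measurements.

\section{Model equations and nodal observer}\label{sec:model}
Let $G=(\V,\E)$ be a finite connected directed graph, each edge $e$ being identified with an interval $[0,\ell^e]$. We write $\E(\nu)$ for the edges at a node $\nu$, where loops count twice. The nodes of degree one form the boundary $\V_\partial$, and the other nodes are called inner nodes. We assume that nodes of both kinds exist. Lengths are measured as travel times, so the speed of sound is one. With a friction parameter $\lambda\ge0$, the \textbf{original system} is
\begin{align}
 &\dt R^e_\pm\pm\dx R^e_\pm=\mp\lambda(R^e_+-R^e_-), && e\in\E,\label{eq:pde}\\
 &R^e\out(t,\nu)=-R^e\In(t,\nu)+\tfrac{2}{|\E(\nu)|}\sum_{f\in\E(\nu)}R^f\In(t,\nu), && \nu\in\V\setminus\V_\partial,\ e\in\E(\nu),\label{eq:cc}
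\end{align}
with $R\out$ prescribed on $\V_\partial$. Here $R^e\out(t,\nu)$ is the invariant that leaves $\nu$ along $e$, and $R^e\In(t,\nu)$ is the one that arrives. At a node of degree two, \eqref{eq:cc} just passes the waves on. We remove such nodes, so that \emph{every inner node has degree at least three}.

Let $P$ be a finite set of points in the interior of the edges at which $R_\pm$ are measured. Cutting $G$ at these points gives a network $G_P$ with two new boundary nodes per point. The \textbf{observer system} consists of \eqref{eq:pde}--\eqref{eq:cc} on $G_P$ for an unknown $S$, with arbitrary initial data and with $S\out=R\out$ at all boundary nodes of $G_P$. The \textbf{difference system} for $\delta=R-S$ therefore consists of \eqref{eq:pde}--\eqref{eq:cc} on $\Gamma=G_P$ with
\begin{equation}\label{eq:bc}
 \delta\out(t,\nu)=0\quad\text{at all boundary nodes of }\Gamma .
\end{equation}
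Until Section~\ref{sec:count} all notation refers to $\Gamma$. This network need not be connected, but each component has a boundary node. An edge is an \emph{inner edge} if both ends are inner nodes, and a \emph{boundary edge} otherwise. Let $\lmax$ and $\lb$ be the maximal lengths of an edge and of a boundary edge.

We write $\delta_\pm=p\pm q$, call $q$ the flux, and use the $L^2$-norm $\|\delta\|^2=\|p\|^2+\|q\|^2$. Let $s^e(\nu)=-1$ at the start of $e$ and $s^e(\nu)=1$ at its end. Let $H^1(\Gamma)$ be the space of continuous functions that are $H^1$ on every edge. The difference system is $\dt\delta=A_\lambda\delta$ with
\[
 A_\lambda(p,q)=(-\dx q,\,-\dx p-2\lambda q).
\]
The domain $\D$ consists of all $p\in H^1(\Gamma)$ and edgewise $H^1$ functions $q$ with $\sum_{e\in\E(\nu)}s^e(\nu)q^e(\nu)=0$ at inner nodes and $s^e(\nu)q^e(\nu)=p(\nu)$ at boundary nodes. Integration by parts gives
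\begin{equation}\label{eq:diss}
 \langle A_\lambda\delta,\delta\rangle=-Q,\qquad Q:=2\lambda\|q\|^2+\sum_{\nu\in\V_\partial}p(\nu)^2 .
\end{equation}
By the Lax--Milgram lemma $I-A_0$ is onto, and $\|A_\lambda-A_0\|\le2\lambda$. Hence $A_\lambda$ generates a contraction semigroup $U_\lambda(t)$. We prove estimates for data in $\D$; they extend to $L^2$ by density. The \textbf{synchronization rate} is
\[
 \gamma_\lambda(\Gamma):=-\lim_{t\to\infty}\tfrac1t\log\|U_\lambda(t)\|\in[0,\infty].
\]

\section{Synchronization rate for the system without friction}\label{sec:nofric}
In this section $\lambda=0$. We use the conventions $\coth0=\infty$, $\coth\infty=1$, $\arcoth\infty=0$ and $\arcoth(\pm1)=\pm\infty$.

\subsection{Example: Two inner nodes}
Take one inner edge of length $\ell$, with $a\ge2$ boundary edges at one end and $b\ge2$ at the other. For $t\ge\lb$ nothing arrives from the boundary. A wave on the inner edge is then reflected with the factors $-\frac{a-1}{a+1}=-e^{-2\arcoth a}$ and $-e^{-2\arcoth b}$. The rate $\mu$ thus satisfies
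\[
 \arcoth a+\arcoth b-\mu\ell=0,
\]
cf.\ \cite[Example~3.1]{CT}. For general trees we will replace $a$ and $b$ by effective numbers of boundary edges that depend on $\mu$.

\subsection{The critical rate}
Let $\Gamma$ be a forest with at least one inner edge. For an inner edge $e$ and an end $\nu$ of $e$, let $\B(\nu,e)$ be the component of $\nu$ after $e$ is deleted. Let $n(\nu,e)$ be the number of boundary nodes of $\Gamma$ in $\B(\nu,e)$. For $\mu\ge0$ define
\begin{equation}\label{eq:rec}
\begin{aligned}
 \alpha_\mu(\nu,e)&:=\arcoth\Big(\sum_{f\in\E(\nu)\setminus\{e\}}y_\mu(\nu,f)\Big),\\
 y_\mu(\nu,f)&:=\begin{cases}1&\text{if $f$ is a boundary edge,}\\
 \coth\big(\max\{\alpha_\mu(\nu',f)-\mu\ell^f,0\}\big)&\text{if $f=\nu\nu'$ is an inner edge.}\end{cases}
\end{aligned}
\end{equation}
The recursion terminates because $\B(\nu',f)\subsetneq\B(\nu,e)$. Apart from the truncation at zero, it is the classical rule for the admittance of a tree of transmission lines, evaluated at the real Laplace parameter $-\mu$. By induction, $\alpha_\mu(\nu,e)$ is continuous and nonincreasing in $\mu$, and $\alpha_0(\nu,e)=\arcoth n(\nu,e)>0$. Moreover,
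\begin{equation}\label{eq:prop}
 \alpha_\mu(\nu,e)>0\quad\Longrightarrow\quad\alpha_\mu(u,f)>\mu\ell^f\ \text{ for all inner edges $f$ in }\B(\nu,e),
\end{equation}
where $u$ is the end of $f$ farther from $\nu$. The function
\[
 F(\mu):=\min_{e=\nu\nu'\text{ inner}}\big(\alpha_\mu(\nu,e)+\alpha_\mu(\nu',e)-\mu\ell^e\big)
\]
is continuous and strictly decreasing, with $F(0)>0$ and $F(\mu)\to-\infty$ as $\mu\to\infty$. We call its unique zero the \textbf{critical rate} $\mu_*=\mu_*(\Gamma)$. We put $\mu_*=\infty$ if $\Gamma$ has no inner edge and $\mu_*=0$ if $\Gamma$ contains a cycle. In all cases $\mu_*$ is the minimum of the critical rates of the components, and it does not depend on the lengths of the boundary edges.

\begin{lem}\label{lem:eig}
If $\mu_*<\infty$, then $-\mu_*$ is an eigenvalue of $A_0$.
\end{lem}

\begin{proof}
If there is a cycle, take $p=0$ and a unit flux around the cycle, as in \cite{GK}. Now let $\Gamma$ be a forest and $\mu=\mu_*$. Let $z$ be the distance from one end of an edge and $j$ the flux towards that end. Then the eigenvalue equation reads $\partial_zp=-\mu j$, $\partial_zj=-\mu p$.

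Suppose $\alpha:=\alpha_\mu(\nu,e)>0$. We claim that there is a solution $\Psi_{\nu,e}$ on $\B(\nu,e)\cup e$ that satisfies the conditions at all nodes of $\B(\nu,e)$ and is given on $e$ by
\[
 p=\sinh(\alpha-\mu z),\qquad j=\cosh(\alpha-\mu z),
\]
with $z$ measured from $\nu$. Let $f\in\E(\nu)\setminus\{e\}$. If $f$ is a boundary edge, take $p=j=e^{-\mu z}$ on $f$, with $z$ measured from the boundary node. If $f=\nu\nu'$ is an inner edge, take $\Psi_{\nu',f}$, which exists by \eqref{eq:prop} and induction. In both cases $p(\nu)>0$, and the flux from $\nu$ into $f$ is $y_\mu(\nu,f)p(\nu)$. Scale these solutions so that $p(\nu)=\sinh\alpha$. Their fluxes add up to $\coth\alpha\,\sinh\alpha=\cosh\alpha$, which is the flux arriving through $e$. This proves the claim.

Choose $e=\nu\nu'$ with $\alpha_\mu(\nu,e)+\alpha_\mu(\nu',e)=\mu\ell^e$. If both terms are positive, then $\Psi_{\nu,e}$ and $-\Psi_{\nu',e}$ agree on $e$. Together they form an eigenfunction on the component of $e$.

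Otherwise we may assume $\alpha_\mu(\nu',e)=0$ and $\alpha_\mu(\nu,e)=\mu\ell^e$. By the first identity there is an inner edge $f=\nu'\nu''\ne e$ with $\alpha_\mu(\nu'',f)\le\mu\ell^f$. By the second, $y_\mu(\nu',e)=\infty$, so $\alpha_\mu(\nu',f)=0$. Now $F(\mu)=0$ forces $\alpha_\mu(\nu'',f)=\mu\ell^f$. Both $\Psi_{\nu,e}$ and $\Psi_{\nu'',f}$ thus have $p(\nu')=0$ and a unit flux leaving $\nu'$. After extension by zero, their difference is an eigenfunction.
\end{proof}

\subsection{Weighted energy inequality for tree-shaped networks}
To show that no solution decays more slowly, we use a functional of the type in \cite{CBA}. The task is to find weights for which nothing is lost at the nodes.

Let $d\ge3$. We call $\theta\in(-\infty,\infty]^d$ \emph{admissible} if one of the following holds:
\begin{itemize}
\item all entries are nonnegative;
\item one entry is negative, all others are positive, and $\sum_i\coth\theta_i\le0$.
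\end{itemize}
Admissibility is preserved when entries are permuted or increased. Every admissible vector satisfies
\begin{equation}\label{eq:adm}
 \theta_i\ge-\arcoth2=-\tfrac12\log3,\qquad\theta_i+\theta_k\ge0\quad(i\ne k).
\end{equation}

\begin{lem}\label{lem:node}
Let $\theta$ be admissible. Let $a\in\mathbb R^d$ satisfy $a_i=0$ whenever $\theta_i=\infty$, and put $b_i=-a_i+\frac2d\sum_ka_k$. Then
\begin{equation}\label{eq:node}
 \sum_{i:\,\theta_i<\infty}\big(e^{2\theta_i}a_i^2-e^{-2\theta_i}b_i^2\big)\ge0 .
\end{equation}
\end{lem}

\begin{proof}
If all $\theta_i\ge0$, this follows from $\sum_ia_i^2=\sum_ib_i^2$. Otherwise let $\theta_1<0$, and put $y_i=\coth\theta_i$ and $Y=\sum_{i\ge2}y_i\ge2$. The left hand side of \eqref{eq:node} is nondecreasing in $\theta_1$, so we may assume $y_1=-Y$.

Let $p=\frac1d\sum_ka_k$ and $g_i=a_i+(y_i-1)p$. Then $\sum_ig_i=p\sum_iy_i=0$, and $g_i=0$ if $\theta_i=\infty$. For finite $\theta_i$ we have $e^{2\theta_i}=\frac{y_i+1}{y_i-1}$, $a_i=g_i-(y_i-1)p$ and $b_i=(y_i+1)p-g_i$. Hence
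\[
 e^{2\theta_i}a_i^2-e^{-2\theta_i}b_i^2=\frac{4g_i^2}{y_i-1/y_i}-4pg_i .
\]
Let $K=\{i\ge2:\theta_i<\infty\}$ and $m_i=y_i-1/y_i$, which is positive for $i\in K$. The left hand side of \eqref{eq:node} equals
\[
 4\sum_{i\in K}\frac{g_i^2}{m_i}-\frac{4}{Y-1/Y}\Big(\sum_{i\in K}g_i\Big)^2 .
\]
This is nonnegative by the Cauchy--Schwarz inequality, because
\[
 \sum_{i\in K}m_i=Y-\sum_{i\ge2}\frac1{y_i}\le Y-\frac1Y.\qedhere
\]
\end{proof}

A \emph{$\mu$-labelling} of a forest assigns a number $\theta(\nu,e)$ to each inner node $\nu$ and each $e\in\E(\nu)$. We require that the labels are $\infty$ on boundary edges and finite on inner edges, that $\theta(\nu,\cdot)$ is admissible for every $\nu$, and that
\begin{equation}\label{eq:edge}
 \theta(\nu,e)+\theta(\nu',e)\le-\mu\ell^e\quad\text{for every inner edge }e=\nu\nu'.
\end{equation}

\begin{lem}\label{lem:label}
A forest has a $\mu$-labelling for every finite $\mu\in[0,\mu_*]$.
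\end{lem}

\begin{proof}
It suffices to treat a tree with an inner edge. We have $F(\mu)\ge0$. We will choose a root, which is either an inner edge or an inner node. On each inner edge $f$ other than the root, with end $u$ farther from the root and other end $u'$, we set
\begin{equation}\label{eq:lab}
 \theta(u,f)=-\alpha_\mu(u,f),\qquad\theta(u',f)=\alpha_\mu(u,f)-\mu\ell^f .
\end{equation}
Then \eqref{eq:edge} holds on $f$ with equality.

\emph{Case 1: some inner edge $e=\nu\nu'$ has $\alpha_\mu(\nu,e)>0$ and $\alpha_\mu(\nu',e)>0$.} Take $e$ as the root and set $\theta(\nu,e)=-\alpha_\mu(\nu,e)$, $\theta(\nu',e)=-\alpha_\mu(\nu',e)$. Then \eqref{eq:edge} holds on $e$ since $F(\mu)\ge0$. By \eqref{eq:prop}, each inner node has exactly one negative label and its other labels are positive. By \eqref{eq:rec}, the hyperbolic cotangents of its labels add up to zero. So all label vectors are admissible.

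\emph{Case 2: each inner edge $e$ has an end where $\alpha_\mu=0$.} Then $\mu>0$, and $\alpha_\mu\ge\mu\ell^e$ at the other end. Direct each inner edge towards the end where $\alpha_\mu=0$. The inner edges form a finite tree, so some inner node $r$ has no outgoing inner edge. Take $r$ as the root. All labels at $r$ are nonnegative, and at the other nodes we argue as in Case~1.
\end{proof}

\begin{lem}\label{lem:lyap}
Let $\Gamma$ be a forest and $\mu\ge0$. Let labels $\theta(\nu,e)\ge-\frac12\log3$ be given that are infinite exactly on the boundary edges. Assume \eqref{eq:edge}, and assume that the conclusion of Lemma~\ref{lem:node} holds for each $\theta(\nu,\cdot)$. Then
\[
 \|U_0(t)\|\le3e^{-\mu(t-2\lb)}\qquad\text{for all }t\ge0 .
\]
In particular, this holds if $\Gamma$ has a $\mu$-labelling.
\end{lem}

\begin{proof}
By \eqref{eq:bc}, for $t\ge\lb$ the wave coming from a boundary node vanishes on its whole edge. For an inner edge $e$ with end $\nu$, let $\delta^{\nu,e}(t,z)$ be the invariant that travels away from $\nu$, at distance $z$ from $\nu$. Summing over all such pairs, define
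\[
 W(t)=\sum_{(\nu,e)}\int_0^{\ell^e}e^{-2\theta(\nu,e)-2\mu z}\,|\delta^{\nu,e}(t,z)|^2\,dz .
\]
By \eqref{eq:edge}, the weight at the other end $\nu'$ is at least $e^{2\theta(\nu',e)}$. So all weights lie in $[\frac13,3]$. For $t\ge\lb$, integration by parts and \eqref{eq:node} give
\[
 W'+2\mu W\le-\sum_{(\nu,e)}\Big(e^{2\theta(\nu,e)}|\delta^e\In(t,\nu)|^2-e^{-2\theta(\nu,e)}|\delta^e\out(t,\nu)|^2\Big)\le0 .
\]
Let $\delta^\circ(t)$ equal $\delta(t)$ on the inner edges and zero elsewhere. We obtain $\|\delta^\circ(t)\|\le3e^{-\mu(t-\lb)}\|\delta(0)\|$ for $t\ge\lb$. For such $t$, the remainder $\delta(t)-\delta^\circ(t)$ consists of waves that travel towards boundary nodes, and $U_0(\lb)$ maps it to zero. Hence
\begin{equation}\label{eq:flush}
 \|\delta(t+\lb)\|\le\|\delta^\circ(t)\|\qquad(t\ge\lb).
\end{equation}
This proves the assertion for times at least $2\lb$. For smaller times it follows from $\|U_0(t)\|\le1$.
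\end{proof}

\subsection{Exact rate of synchronization}
The eigenfunction and the weighted energy now give matching bounds.

\begin{thm}\label{thm:main}
For every network $\Gamma$ as in Section~\ref{sec:model} we have $\gamma_0(\Gamma)=\mu_*(\Gamma)$. If $\mu_*<\infty$, then
\[
 e^{-\mu_*t}\le\|U_0(t)\|\le3e^{-\mu_*(t-2\lb)}\qquad\text{for all }t\ge0 .
\]
If $\mu_*=\infty$, then $U_0(t)=0$ for $t\ge2\lb$. For $0<\mu<\infty$ we have $\gamma_0(\Gamma)\ge\mu$ if and only if $\Gamma$ is a forest with a $\mu$-labelling.
\end{thm}

\begin{proof}
The lower bound follows from Lemma~\ref{lem:eig}. The upper bound is trivial for $\mu_*=0$, and follows from Lemmas~\ref{lem:label} and~\ref{lem:lyap} for $0<\mu_*<\infty$. If $\mu_*=\infty$, then $\delta^\circ=0$ in \eqref{eq:flush}. Thus $\gamma_0=\mu_*$, and the last assertion again follows from Lemmas~\ref{lem:label} and~\ref{lem:lyap}.
\end{proof}

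The labellings also give bounds in closed form. Let $\pi$ be a path of inner edges of length $\ell(\pi)$ that starts in $\nu$ with the edge $e$ and ends in $\nu'$ with the edge $e'$. Put
\[
 h_\pi=\arcoth n(\nu,e)+\arcoth n(\nu',e').
\]
If $\pi$ consists of a single edge $e$, we write $h_e$.

\begin{thm}\label{thm:closed}
For a tree with at least one inner edge,
\[
 \max_\pi\frac{\ell(\pi)}{h_\pi}\le\frac1{\mu_*}\le\sum_{e\text{ inner}}\frac{\ell^e}{h_e}.
\]
\end{thm}

\begin{proof}
Take a $\mu_*$-labelling. We show $-\theta(\nu,e)\le\arcoth n(\nu,e)$ by induction over the size of $\B(\nu,e)$. We may assume $\theta(\nu,e)<0$. For each other inner edge $f=\nu u$ we then have $0<\theta(\nu,f)\le-\theta(u,f)\le\arcoth n(u,f)$. Admissibility gives
\[
 \coth(-\theta(\nu,e))\ge\sum_{f\in\E(\nu)\setminus\{e\}}\coth\theta(\nu,f)\ge n(\nu,e),
\]
as required. Now add \eqref{eq:edge} along $\pi$ and use \eqref{eq:adm} at the intermediate nodes. This yields $\mu_*\ell(\pi)\le-\theta(\nu,e)-\theta(\nu',e')\le h_\pi$.

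For the second inequality we use that \eqref{eq:node} is a convex condition on the finite labels; cf.\ \cite{SO} for this property of diagonal scalings. Let $\Theta$ be the diagonal matrix of the finite labels at a node. Let $\sigma$ be the part of the matrix of \eqref{eq:cc} that belongs to the inner edges. Then the conclusion of Lemma~\ref{lem:node} says $\|e^{-\Theta}\sigma e^{-\Theta}\|\le1$. Suppose it holds for $\Theta_0$ and $\Theta_1$, and let $\Theta_z=(1-z)\Theta_0+z\Theta_1$. The function $z\mapsto e^{-\Theta_z}\sigma e^{-\Theta_z}$ is holomorphic and bounded on $0\le\operatorname{Re}z\le1$, with norm at most one on both boundary lines. By the three lines theorem the same bound holds for $z\in[0,1]$.

For each inner edge $e$, apply Case~1 of the proof of Lemma~\ref{lem:label} with $\mu=0$ and root $e$. We get labels $\theta^e$ whose sum over the two ends is $-h_e$ on $e$ and zero on all other inner edges. Let $\mu=(\sum_e\ell^e/h_e)^{-1}$. The convex combination $\sum_e(\mu\ell^e/h_e)\theta^e$ satisfies the assumptions of Lemma~\ref{lem:lyap}. Hence $\mu\le\gamma_0=\mu_*$.
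\end{proof}

\begin{remark}\label{rem:comb}
Let the tree have $n$ boundary nodes and inner edges of total length $L$. Since $\arcoth a\ge1/a$, we have $h_e\ge4/n$, and so
\begin{equation}\label{eq:poly}
 \mu_*\ge\frac4{nL}.
\end{equation}
This replaces the exponentially small rate in \cite{GK} by a polynomial one, and the order is optimal. Indeed, consider the comb with $N\ge2$ inner nodes of degree three in a row and unit lengths. The path between the $\lceil N/3\rceil$-th nodes from either end has $\ell(\pi)\ge(N-1)/3$ and $h_\pi\le6/N$, because $\arcoth(s+1)\le1/s$. Thus
\[
 \frac4{(N+2)(N-1)}\le\mu_*\le\frac{18}{N(N-1)} .
\]
\end{remark}

\begin{remark}\label{rem:CT}
Replace the boundary edges of the tree by half-lines. A number $k\ne0$ is a resonance in the sense of \cite{CT} exactly if $-ik$ is an eigenvalue of $A_0$, the resonant state being $p$. By Theorem~\ref{thm:main}, these resonances satisfy $\operatorname{Im}k\le-\mu_*$, with equality for $k=-i\mu_*$. Theorem~\ref{thm:closed} gives $\min_eh_e\le\mu_*L\le h_fL/\ell^f$ for every inner edge $f$. Therefore the infimum of $\mu_*L$ over all lengths is
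\[
 h=\min_{e=\nu\nu'\text{ inner}}\ \frac12\log\frac{(n(\nu,e)+1)(n(\nu',e)+1)}{(n(\nu,e)-1)(n(\nu',e)-1)} .
\]
This is the optimal constant of \cite[Theorem~1.1]{CT} for trees with leads and without a vertex of degree one.
\end{remark}

\section{Synchronization rate for the system with friction}\label{sec:fric}
We first compare $\gamma_\lambda$ with $\mu_*$. The upper bound reflects the principle that off-diagonal source terms are negligible at high frequencies, cf.\ \cite{NRL}.

\begin{thm}\label{thm:limit}
For every network $\Gamma$, every $\lambda\ge0$ and every finite $\mu\in[0,\mu_*]$,
\[
 \mu-6\lambda e^{2\mu\lb}\le\gamma_\lambda\le\mu_*+\lambda .
\]
In particular, $\gamma_\lambda\to\mu_*$ as $\lambda\to0$.
\end{thm}

\begin{proof}
By Theorem~\ref{thm:main}, $\|U_0(t)\|\le Me^{-\mu t}$ with $M=3e^{2\mu\lb}$. Duhamel's formula and Gronwall's lemma give $\|U_\lambda(t)\|\le Me^{-(\mu-2\lambda M)t}$, which is the lower bound.

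For the upper bound let $\mu_*<\infty$, and let $\psi$ be the eigenfunction of Lemma~\ref{lem:eig}. We work with complex functions. In Riemann invariants $A_\lambda=A_0-\lambda+\lambda J$, where $J$ exchanges the two components. By Dirichlet's approximation theorem there are $\omega_k\to\infty$ and $\omega_k^e\in\frac{2\pi}{\ell^e}\mathbb Z$ with $\omega_k^e-\omega_k\to0$ for all $e$. Let $\eta$ be smooth with compact support in the open edges, and set
\[
 s_k=-\mu_*-\lambda+i\omega_k,\qquad\psi^{k,e}_\pm=\exp(\mp i\omega_k^ex)\,\psi^e_\pm,\qquad\chi^k=\frac{\lambda\eta}{2i\omega_k}J\psi^k .
\]
The nodal values of $\psi^k$ are those of $\psi$, so $\psi^k+\chi^k\in\D$. Differentiation gives, in $L^2$,
\[
 (A_\lambda-s_k)\psi^k=\lambda J\psi^k+o(1),\qquad(A_\lambda-s_k)\chi^k=-\lambda\eta J\psi^k+o(1).
\]
Thus $\|(A_\lambda-s_k)(\psi^k+\chi^k)\|\to\lambda\|(1-\eta)\psi\|$, which can be made arbitrarily small, while $\|\psi^k+\chi^k\|\to\|\psi\|$. If $\gamma_\lambda>\mu_*+\lambda$, the resolvent would be uniformly bounded on $\operatorname{Re}s=-\mu_*-\lambda$, a contradiction.
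\end{proof}

For larger friction a diffusive time scale appears. For $\lambda>0$ and $\varphi,\psi\in H^1(\Gamma)$ let
\[
 \fa(\varphi,\psi)=\frac1{2\lambda}\langle\dx\varphi,\dx\psi\rangle+\sum_{\nu\in\V_\partial}\varphi(\nu)\psi(\nu),\qquad
 \kappa_\lambda=\min_{\varphi\ne0}\frac{\fa(\varphi,\varphi)}{\|\varphi\|^2}.
\]
The form $\fa$ is coercive, since each component has a boundary node. The next lemma uses a modified energy built from an elliptic problem, in the spirit of \cite{DMS,EK}.

\begin{lem}\label{lem:fric}
For $\lambda>0$ every solution satisfies $\int_0^\infty\|\delta(t)\|^2dt\le\big(\frac1{\kappa_\lambda}+\frac3{4\lambda}\big)\|\delta(0)\|^2$.
\end{lem}

\begin{proof}
Define $\varphi(t)$ by $\fa(\varphi,\psi)=\langle p,\psi\rangle$ for all $\psi\in H^1(\Gamma)$. Then $\fa(\varphi,\varphi)\le\|p\|^2/\kappa_\lambda$. Let
\[
 H=\fa(\varphi,\varphi)+\tfrac1\lambda\langle q,\dx\varphi\rangle+\tfrac1\lambda\|\delta\|^2 .
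\]
Since $\frac1\lambda|\langle q,\dx\varphi\rangle|\le\fa(\varphi,\varphi)+\frac1{2\lambda}\|q\|^2$, we have $0\le H\le(\frac2{\kappa_\lambda}+\frac3{2\lambda})\|\delta\|^2$. The equation for $p$ and the nodal conditions give
\begin{equation}\label{eq:phit}
 \fa(\dt\varphi,\psi)=\langle q,\dx\psi\rangle-\sum_{\nu\in\V_\partial}p(\nu)\psi(\nu).
\end{equation}
Taking $\psi=\dt\varphi$ shows $\fa(\dt\varphi,\dt\varphi)\le Q$, with $Q$ from \eqref{eq:diss}. Hence $|\langle q,\dx\dt\varphi\rangle|\le Q$. We now use \eqref{eq:phit} with $\psi=\varphi$, the equation for $q$, and \eqref{eq:diss}. The terms $\pm2\langle q,\dx\varphi\rangle$ cancel, and we get
\[
 H'=-2\fa(\varphi,p)+\tfrac1\lambda\langle q,\dx\dt\varphi\rangle-\tfrac2\lambda Q\le-2\|p\|^2-\tfrac1\lambda Q\le-2\|\delta\|^2 .
\]
Integration in time finishes the proof.
\end{proof}

\begin{thm}\label{thm:time}
Let $\Gamma$ be any network as in Section~\ref{sec:model}, with or without cycles. Let $\lambda>0$ and
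\[
 \tau:=\lmax+\frac1{\kappa_\lambda}+\frac1{\lambda+\mu_*}.
\]
Then
\[
 1-\frac{7t}\tau\le\|U_\lambda(t)\|\le2\exp\Big(-\frac t{60\tau}\Big)\qquad\text{for all }t\ge0 .
\]
In particular, the first time at which $\|U_\lambda(t)\|\le\frac12$ lies between $\tau/14$ and $84\tau$.
\end{thm}

\begin{proof}
Let $I$ be the supremum of $\int_0^\infty\|\delta(t)\|^2dt$ over $\|\delta(0)\|=1$. Put $t_0=2\lb+\frac{\log12}{\mu_*}\in(0,\infty]$. If $\lambda t_0\le\frac18$, then Theorem~\ref{thm:main} and Duhamel's formula give $\|U_\lambda(t_0)\|\le\frac14+2\lambda t_0\le\frac12$, and so $I\le\frac43t_0$. Otherwise $\frac3{4\lambda}<6t_0$. With Lemma~\ref{lem:fric} we get in both cases
\[
 I\le\frac1{\kappa_\lambda}+\min\Big\{\frac3{4\lambda},6t_0\Big\}\le\frac1{\kappa_\lambda}+12\lb+\frac{30}{\lambda+\mu_*}\le30\tau .
\]
We conclude by a standard argument, see \cite{Kom}. The function $Z(t)=\int_t^\infty\|\delta(s)\|^2ds$ satisfies $Z\le-IZ'$. Therefore $I\|\delta(t+I)\|^2\le Z(t)\le Ie^{-t/I}\|\delta(0)\|^2$. This gives $\|U_\lambda(t)\|^2\le e^{1-t/I}$ for all $t\ge0$, and the upper bound follows.

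If $0\ne\psi\in\D$ and $\|A_\lambda\psi\|\le\omega\|\psi\|$, then $\|U_\lambda(t)\psi-\psi\|\le\omega t\|\psi\|$, so $\|U_\lambda(t)\|\ge1-\omega t$. We have three choices.
\begin{itemize}
\item Take $q=0$ and $p=\sin(\pi x/\lmax)$ on a longest edge, with $p=0$ elsewhere. Then $\omega=\pi/\lmax$ works.
\item Take $\psi=(\varphi,-\frac1{2\lambda}\dx\varphi)$, where $\varphi$ is a minimizer for $\kappa_\lambda$. The Euler--Lagrange equations give $\psi\in\D$ and $A_\lambda\psi=(-\kappa_\lambda\varphi,0)$. So $\omega=\kappa_\lambda$ works.
\item If $\mu_*<\infty$, take the eigenfunction of Lemma~\ref{lem:eig}. Then $\omega=\mu_*+2\lambda$ works.
\end{itemize}
The smallest of these numbers satisfies $\omega\tau\le\pi+1+2<7$.
\end{proof}

Lemma~\ref{lem:node} also gives a polynomial rate on trees when the friction is variable and of arbitrary size. As in \cite{BC}, the weights come from a Riccati inequality.

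\begin{thm}\label{thm:var}
Let $\Gamma$ be a tree with an inner node $r$. Replace $\lambda$ in the difference system by a measurable function with $0\le\lambda(t,x)\le\Lambda$. Let $n(x)$ and $L(x)$ be the number of boundary nodes and the total length of the part of $\Gamma$ that $x$ separates from $r$. Then every mild solution satisfies
\[
 \|\delta(t)\|\le3e^{-\mu t}\|\delta(0)\|,\qquad\text{where}\quad\frac1\mu=4\max_{\nu\in\V_\partial}\int_{[r,\nu]}\big(n(x)+\Lambda L(x)\big)\,dx .
\]
\end{thm}

\begin{proof}
Orient all edges towards $r$. Put $M=n+\Lambda L$ and
\[
 w(x)=\Big(\frac12+2\mu\int_{[r,x]}M\Big)^{-1}\in[1,2],\qquad y=2Mw\ge2,\qquad\theta=\arcoth y\in(0,\tfrac12\log3].
\]
On each edge $\dx y=2\Lambda w+\mu y^2$, and hence $\dx\theta=-\dx y/(y^2-1)\le-\mu-2\Lambda\sinh^2\theta$. For $u=e^\theta\delta_+$ and $v=e^{-\theta}\delta_-$ the equations give
\begin{align*}
 \tfrac12\dt(u^2+v^2)+\tfrac12\dx(u^2-v^2)&=(\dx\theta-\lambda)(u^2+v^2)+2\lambda\cosh(2\theta)\,uv\\
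 &\le(\dx\theta+2\lambda\sinh^2\theta)(u^2+v^2)\le-\mu(u^2+v^2).
\end{align*}
We integrate over $\Gamma$. At a boundary node $u=0$, so the nodal term on the left is nonnegative. At an inner node the nodal term is half the sum in \eqref{eq:node}, with label $\theta$ on the edges that end there and label $-\theta$ on the edge that starts there. At $r$ all labels are positive. At any other inner node their hyperbolic cotangents add up to zero, since $M$ is additive and $w$ is continuous. By Lemma~\ref{lem:node}, $e^{2\mu t}\int(u^2+v^2)$ is nonincreasing. As $e^{\pm2\theta}\in[\frac13,3]$, the assertion follows.

To justify this for mild solutions, regard the friction term as a given right hand side for $A_0$. The time-integrated weighted energy inequality, with the nodal terms dropped, holds for data in $\D$ and right hand sides in $C^1([0,t];L^2)$. It extends by density, and the friction term is inserted afterwards.
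\end{proof}

\begin{remark}
Theorem~\ref{thm:var} covers the semilinear friction laws $\tilde\sigma(R_+-R_-)$ discussed in \cite{GK}. Suppose $\tilde\sigma$ is nondecreasing and $\Lambda$-Lipschitz on an interval that contains the values of $R_+-R_-$ and $S_+-S_-$. Then $\lambda(t,x)$ is a difference quotient of $\tilde\sigma$ and lies in $[0,\Lambda]$.
\end{remark}

\section{Minimal number of measurements for a prescribed rate}\label{sec:count}
We return to the uncut network $G$. For $0<\mu<\infty$ let
\[
 m_\lambda(\mu):=\inf\{|P|:\gamma_\lambda(G_P)\ge\mu\}.
\]
Let $G^\circ$ be the connected graph formed by the $N$ inner nodes and the inner edges of $G$. Let $\beta=|\E|-|\V|+1$ be the number of independent cycles. The value $\mu_*(G_P)$ depends only on which inner edges contain a point of $P$. So for $\lambda=0$ we have to choose a set of inner edges to cut.

Let $\T$ be a spanning tree of $G^\circ$, and cut the $\beta$ inner edges outside $\T$. On the resulting tree we perform the following sweep, modelled on the partitioning algorithm of \cite{KM}. Choose an inner node $r$ as the root and visit each inner node $\nu$ after all inner nodes below it. Each edge $f$ leading down from $\nu$ then carries an \emph{offer} $b_f\in[-\infty,\infty]$, where boundary edges offer $\infty$.
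\begin{enumerate}
\item Form the vector of these offers. If $\nu\ne r$, append an entry $\infty$ for the edge $e$ leading up.
\item Find the least $j\ge0$ such that the vector becomes admissible when the $j$ smallest offers are replaced by $\infty$. Cut the corresponding edges and make this replacement.
\item If $\nu\ne r$, set $\zeta_\nu=-\arcoth\big(\sum_f\coth b_f\big)$ and $b_e=-\zeta_\nu-\mu\ell^e$.
\end{enumerate}
The number $j$ exists, since $(\infty,\dots,\infty)$ is admissible. By the definition of admissibility, $\zeta_\nu\in(-\infty,\infty]$ is the least value of the appended entry for which the vector stays admissible. Let $k_\T(\mu)$ be the total number of edges cut in step~(2).

\begin{thm}\label{thm:count}
For $0<\mu<\infty$,
\[
 m_0(\mu)=\beta+\min_\T k_\T(\mu),
\]
where $\T$ runs over the spanning trees of $G^\circ$. If $G$ is a tree, a single sweep gives a smallest set of measurement points with $\gamma_0\ge\mu$.
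\end{thm}

\begin{proof}
If $\gamma_0(G_P)\ge\mu$, the uncut inner edges form a forest, which is contained in a spanning tree $\T$. By Theorem~\ref{thm:main} it suffices to show, for fixed $\T$, that $k_\T(\mu)$ is the least number of cuts in $\T$ after which a $\mu$-labelling exists.

A \emph{partial solution at $\nu$} consists of cuts below $\nu$ and admissible labels at $\nu$ and at all inner nodes below it. The labels are $\infty$ on cut edges and boundary edges. On the other edges below $\nu$ they are finite and satisfy \eqref{eq:edge}. The label at $\nu$ of the edge leading up, called the top label, may be any element of $(-\infty,\infty]$. The partial solutions at $r$ are exactly the sets of cuts together with a $\mu$-labelling.

Let $k_\nu$ be the number of cuts that the sweep makes below $\nu$. By induction, these cuts belong to a partial solution with any prescribed top label in $[\zeta_\nu,\infty]$. Indeed, an uncut inner edge $f$ from $\nu$ down to $u$ has a finite offer, and it gets the labels $b_f$ at $\nu$ and $\zeta_u$ at $u$. For a cut edge we use the top label $\infty$ at $u$. So $k_r=k_\T(\mu)$ cuts suffice.

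Conversely, we claim that every partial solution at $\nu$ has at least $k_\nu$ cuts, and that for $\nu\ne r$ its top label is at least $\zeta_\nu$ if it has exactly $k_\nu$ cuts. Assume this for the inner nodes $u$ directly below $\nu$. Let $K$ be the set of edges $f=\nu u$ for which the number of cuts on $f$ and below $u$ exceeds $k_u$. An edge $f=\nu u$ outside $K$ is uncut and satisfies $\theta(u,f)\ge\zeta_u$. By \eqref{eq:edge}, $\theta(\nu,f)$ is then at most the original offer $b_f$.

Replace the offers in $K$ by $\infty$ and append the top label. The resulting vector dominates $\theta(\nu,\cdot)$, so it is admissible. If we replace the $|K|$ smallest offers instead, the vector can only increase, up to a permutation. Hence $|K|\ge j$, and the number of cuts is at least $\sum_uk_u+|K|\ge k_\nu$. Equality forces $|K|=j$, and then the top label is at least $\zeta_\nu$. This proves the claim, and the case $\nu=r$ proves the theorem.
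\end{proof}

For networks with cycles we do not claim that the minimum over $\T$ can be found efficiently. The following bounds need no search.

\begin{thm}\label{thm:bounds}
Let $G$ have maximal degree $\Delta$, and let its inner edges have lengths in $[\ell_-,\ell_+]$, where $\ell_->0$. Then, for $0<\mu<\infty$,
\[
 \max\Big\{0,\ \frac{N\mu\ell_-}{2\Delta+\mu\ell_-}-1\Big\}\le m_0(\mu)-\beta\le\Delta^{3/2}N\sqrt{\mu\ell_+}\,.
\]
\end{thm}

\begin{proof}
An optimal set of cuts splits $G^\circ$ into $m_0(\mu)-\beta+1$ trees. Consider one with $s\ge2$ nodes. The largest branch at its centroid has between $(s-1)/\Delta$ and $s/2$ nodes. So some edge $e$ has at least $(s-1)/\Delta$ inner nodes on each side. A side with $s'$ inner nodes contains at least $s'+1$ boundary nodes of $G_P$, and $\arcoth(s'+1)\le1/s'$. Theorem~\ref{thm:closed} gives $\mu\ell_-\le h_e\le2\Delta/(s-1)$. Thus every tree has at most $1+2\Delta/(\mu\ell_-)$ nodes, which proves the lower bound.

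A tree with $s$ inner nodes has at most $\Delta s$ boundary nodes. By \eqref{eq:poly}, its rate is at least $\mu$ if $s\le s_0:=2(\Delta\mu\ell_+)^{-1/2}$. The same is true if $s=1$. Let $s_1=\max\{1,\lfloor s_0\rfloor\}\ge s_0/2$, and cut $G^\circ$ down to a rooted spanning tree. As long as the component of the root has more than $s_1$ nodes, choose a lowest node in it whose subtree has more than $s_1$ nodes. Cut off the largest subtree directly below this node. It has between $s_1/\Delta$ and $s_1$ nodes. After at most $\Delta N/s_1\le\Delta^{3/2}N\sqrt{\mu\ell_+}$ cuts, all components have at most $s_1$ inner nodes.
\end{proof}

\begin{remark}
For small $\mu$ we recover the number $\beta$ of \cite{GK}. For $N\ge2$, however, no placement of $\beta$ points gives a rate above $2\Delta/((N-1)\ell_-)$. For fixed $\mu$, $\Delta$ and $\ell_-$, the number of further points grows linearly in $N$.

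Both powers of $\mu$ in Theorem~\ref{thm:bounds} occur for $\Delta=3$, unit lengths and $\mu\le1$. Cutting inner edges of a comb produces combs, so Remark~\ref{rem:comb} gives $m_0(\mu)\ge cN\sqrt\mu-1$ with an absolute constant $c>0$. In a ball of the $3$-regular tree, cut the inner edges above every $k$-th layer of inner nodes, counted from the boundary. This uses $O(N2^{-k})$ points and gives a rate of at least $2^{-k-2}$, by Theorem~\ref{thm:var} with $\Lambda=0$. So $m_0(\mu)=O(N\mu)$ for these networks.
\end{remark}

Finally, the count persists for small friction.

\begin{cor}
If $\mu>\lambda\ge0$, then $m_\lambda(\mu)\ge m_0(\mu-\lambda)$. If $0<\varepsilon<\mu$ and none of the finitely many numbers $\mu_*(G_P)$ lies in $[\mu-\varepsilon,\mu+\varepsilon]$, then
\[
 m_\lambda(\mu)=m_0(\mu)\qquad\text{for }0\le\lambda\le\tfrac\varepsilon6e^{-2(\mu+\varepsilon)\lmax},
\]
where $\lmax$ is the maximal edge length of $G$.
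\end{cor}

\begin{proof}
The first assertion follows from $\gamma_\lambda\le\mu_*+\lambda$. For $\lambda$ as in the second, Theorem~\ref{thm:limit} gives $\gamma_\lambda(G_P)\ge\mu$ if $\mu_*(G_P)>\mu+\varepsilon$, and $\gamma_\lambda(G_P)<\mu$ if $\mu_*(G_P)<\mu-\varepsilon$. So the same sets $P$ reach the rate $\mu$ with and without friction.
\end{proof}

\end{document}
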